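# Stochastic Mirror Descent on a Determinantal Point Process Rounds Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diverse and informative batch of $k$ out of $N$ queries can be chosen by approximating the mode of a determinantal point process (DPP). The standard route is to solve a convex relaxation and then round it. For the relaxation, Bıyık, Anari and Sadigh proposed a stochastic mirror descent heuristic that repeatedly samples a batch and raises the weights of its members. We ask what happens when this heuristic is left running. With any constant step size, it almost surely ends up drawing one batch forever, so it fails to converge to the optimum of any relaxation with an integrality gap. Our main result is that it solves the rounding problem instead. For every step size below an inverse polynomial in $N$, the final batch is an $e^{4k}$-approximation of the mode with high probability. We also show that an exponential loss and a small step size are both necessary, and we determine which power-law step sizes do solve the relaxation.

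## 1 Introduction

Batch active learning needs queries that are individually informative and different from one another. Bıyık, Anari and Sadigh [3], building on [4], encode both requirements in a kernel $L$ and seek a batch $A$ of size $k$ that maximizes $\det L_A$. Their $e^k$-approximation alternates between solving a convex relaxation and rounding one coordinate.

To solve the relaxation, they suggest a simple loop: keep a weight on each query, draw a batch from the weighted DPP, add $\eta$ to the weight of each drawn query, and renormalize. They offer this as a heuristic and leave the step size $\eta$ open.

The loop trains a sampler on its own output. A query that is missed for a while loses weight, is then missed more often, and may never return. Eventually only $k$ queries remain. The loop therefore selects a batch by itself, and we can ask how good that batch is.

Convergence theory for mirror descent does not answer this question. With a small step, the iterates approach the fractional optimum and can stay near it for exponentially many steps. They leave when a rare fluctuation eliminates a query, which is an irreversible failure of the optimizer. The final batch is the outcome of $N-k$ eliminations. We show that their total cost is bounded independently of $N$ and of the kernel.

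Our contributions are:

1. Proving that the final batch is an $e^{4k}$-approximation of the mode, with high probability, whenever $\eta\le N^{-C}$ for an absolute constant $C$ (Theorem 2).
2. Constructing kernels on which the loss is at least $2^k/(4k+4)$ as $\eta\to0$, and kernels on which any $e^{O(k)}$ guarantee requires $\eta/(1+\eta)=O(k/N)$ (Propositions 1 and 2).
3. Showing that the step sizes $c/(t+1)^a$ solve the relaxation for every kernel exactly when $a=1$ and $c\le1$ (Theorem 3).

We first review related work and state the problem. We then analyze constant step sizes, and follow with hard instances and decreasing step sizes. The appendices prove the technical lemmas.

## 2 Related Work

**Approximating the Mode.** Greedy selection, which [3] uses in its experiments, has ratio $k^{O(k)}$ [6]. Nikolov [15] obtained $e^k$ by rounding a convex relaxation, and a ratio of $c^k$ is NP-hard for some $c>1$ [7]. Bansal, Li, Singh and Xu [2] recently obtained $e^{O(k)}$ under matroid constraints by iterative rounding. Removing items one at a time and adding up the losses is also a known technique [1]. These methods all choose their rounding steps deliberately. In our setting the noise of the solver makes those choices.

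**Multiplicative Algorithms.** Replacing the sampled batch by its expectation gives a damped form of the multiplicative algorithm for optimal design [17], whose convergence rate is studied in [8]. Our Lemma 1 uses the relative-entropy potential that is standard for such algorithms [10]. The noiseless algorithm approaches the fractional optimum and does no rounding.

**Reinforcement with a Constant Step Size.** Absorption at a vertex is classical for linear learning models [16] and for the cross-entropy method [9]. Our Theorem 1 is the usual argument for it. The closest work we know is by Lamberton, Pagès and Tarrès [14]. For the two-armed bandit algorithm, they show that the probability of absorption at the wrong arm vanishes with the step size. They also characterize the power-law schedules that never fail, and Theorem 3 is the analogue for our iteration. In their model the noiseless dynamics already converge to the best vertex. Here they may converge to a fractional point, and the vertex is decided by what happens afterwards.

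**Metastability.** Long survival near an attractor, followed by extinction, is studied in [11]. We borrow from Freidlin–Wentzell theory [12] the idea of comparing the exponential rates of competing rare events, and of bounding a rate by a change of measure. We know of no earlier worst-case guarantee for the batch that survives the extinctions.

## 3 Problem Statement

**Relaxation.** Let $1\le k<N$, and let $L$ be an $N\times N$ positive semidefinite matrix of rank at least $k$. Write $|v|=\sum_i v_i$, and define

$$g(v)=\sum_{|A|=k}\det L_A\prod_{i\in A}v_i,\qquad g^*=\max_{v\ge0,\ |v|=k}g(v),\qquad \mathrm{OPT}=\max_{|A|=k}\det L_A .$$

Then $g^*\ge\mathrm{OPT}$. We let $v^*$ denote a maximizer of the relaxation.

**Iteration.** We start from the uniform vector $v^0=(k/N)\mathbf 1$. The iteration of [3, Appendix B] is

$$P(A^t=A\mid v^t)=\frac{\det L_A\prod_{i\in A}v^t_i}{g(v^t)},\qquad v^{t+1}=\frac{v^t+\eta\mathbf 1_{A^t}}{1+\eta}. \tag{1}$$

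This is a Markov chain on $\mathcal P=\{v\in(0,1]^N:|v|=k\}$.

**Approach Overview.** Informally, suppose $n\gg k$ queries survive. One of them has weight at most $k/n$. A slight, persistent shortage of draws eliminates it, and this has probability about $\exp(-O(k^2/n^2)/\eta)$. In comparison, a drop of $y$ in $\log g$ has probability at most about $\exp(-y/\eta)$. Some query should therefore disappear before $\log g$ drops by more than $O(k^2/n^2)$. Summing over $n$ gives $O(k)$.

The main obstacle is that the wait can be exponentially long. We must show that the small losses caused by noise do not accumulate during it, even when a useful query lingers close to extinction.

## 4 Self-Rounding with a Constant Step Size

### 4.1 Background

Call a polynomial *admissible* if it is nonzero, multiaffine, homogeneous of degree $k$, real stable, and has nonnegative coefficients. We use the following published facts.

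- The polynomial $g$ is admissible. Multiplying a variable of an admissible polynomial by $\rho\ge0$ gives an admissible polynomial or zero [5].
- For admissible $g$, each $\partial_i\log g$ is nonincreasing in every coordinate on the positive orthant. This is the Rayleigh property [5].
- For admissible $g$, the function $\log g$ is concave on the positive orthant [13].

Our guarantees use nothing else about $g$, so they hold for every homogeneous strongly Rayleigh distribution.

Write $f=\log g$, $d_i=\partial_if$ and $p_i=v_id_i$. Then $p_i$ is the probability that query $i$ is drawn, and $\sum_ip_i=k$. For $z\ge0$ with $g(z)>0$, define

$$\operatorname{gap}(z)=\log g^*-f(z)+|z|-k .$$

This is nonnegative, because $g(z)\le g^*(|z|/k)^k\le g^*e^{|z|-k}$.

Concavity gives $f(u)\le f(v)+\langle u,d(v)\rangle-k$ for $u\ge 0$ and $v\in\mathcal P$. Taking $u=v^*$, and then $u_i=v_ie^{\theta_i}$, yields

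$$\langle v^*,d(v)\rangle\ge k+\operatorname{gap}(v), \tag{2}$$

$$\mathbb E\exp\Big(\sum_{i\in A}\theta_i\Big)\le\exp\Big(\sum_ip_i(e^{\theta_i}-1)\Big). \tag{3}$$

For $s\ge0$, the inequality $\operatorname{gap}(z+se_j)\ge0$ reads $1+sd_j(z)\le e^{s+\operatorname{gap}(z)}$. Let $h(y)=-\log(1-y)-y$. Taking $s=1$, and then $s=y\in(0,1)$, gives

$$d_j(z)\le e^{1+\operatorname{gap}(z)},\qquad\qquad \operatorname{gap}(z)\le h(y)\ \Longrightarrow\ d_j(z)\le\frac1{1-y}. \tag{4}$$

### 4.2 Freezing

**Theorem 1.** *For every constant $\eta>0$, almost surely there is a batch $A^\infty$ such that $A^t=A^\infty$ for all large $t$. In particular, $v^t\to\mathbf 1_{A^\infty}$.*

*Proof.* Let $B$ be a most likely batch at a state $v\in\mathcal P$. After $t$ consecutive draws of $B$, the state is proportional to $v+((1+\eta)^t-1)\mathbf 1_B$. Since $v_i\le1$, each coordinate in $B$ has been multiplied by at least $(1+\eta)^t$. Every other batch is then at most $(1+\eta)^{-t}$ times as likely as $B$. Hence $B$ is drawn forever with probability at least

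$$\prod_{t\ge0}\Big(1+\tbinom Nk(1+\eta)^{-t}\Big)^{-1}>0 .$$

This bound does not depend on $v$, so Lévy's zero-one law completes the proof. ∎

### 4.3 Quality of the Final Batch

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k$, $N$, $L$ and $0<\eta\le N^{-C}$, the following holds with probability at least $1-2N\eta$:*

$$g(v^t)\ge e^{-4k}g^*\qquad\text{for all }t\ge\lceil20\eta^{-1}\log N\rceil .$$

*Consequently, with the same probability, $\det L_{A^\infty}\ge e^{-4k}g^*\ge e^{-4k}\,\mathrm{OPT}$.*

The proof rests on two lemmas. The first says that the chain reaches a good point.

**Lemma 1.** *Fix $\gamma>0$, and let $\eta\le N^{-C}$ with $C$ sufficiently large in terms of $\gamma$. With probability at least $1-\eta$, some $t\le\lceil2\log N/(\gamma\eta)\rceil$ has $\operatorname{gap}(v^t)\le\gamma k$.*

The second bounds the loss until the next extinction, however long that takes. Set

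$$\beta=\frac{19}{20},\qquad\kappa=\frac1{1000N},\qquad\zeta=\eta^{4k},$$

and let $V=\min\{V_1,V_2\}$ on $[0,1)$, where

$$V_1(x)=\frac{2x^2}{1-x},\qquad V_2(x)=\int_0^{x/(1-x)}\frac{\log(1+y)}y\,dy .$$

**Lemma 2.** *Let $\eta\le N^{-C}$ with $C$ a sufficiently large absolute constant. Let $g$ be an admissible polynomial that depends only on the variables in a set $S$ of size $n>k$. Run its chain from any $v^0\in\mathcal P$, and let $\tau$ be the first time that $v_j^t<\zeta$ for some $j\in S$. With probability at least $1-\eta$, the time $\tau$ is finite and*

$$f(v^t)\ge f(v^0)-V(k/n)/\beta-3\kappa\qquad\text{for all }t\le\tau .$$

Lemma 1 is proved in Appendix A, and Lemma 2 in Appendices B to D.

### 4.4 Overall Argument

*Proof of Theorem 2.* We first add up the losses in Lemma 2. We have $V_2(1/2)=\pi^2/12$ and $V_2'(x)=-\log(1-x)/(x(1-x))$. Integration by parts gives

$$\int_{1/2}^1\frac{V_2(x)}{x^2}\,dx=\frac{\pi^2}{12}+\int_{1/2}^1\frac{-\log(1-x)}{x^2}\,dx=\frac{\pi^2}{12}+2\log2 .$$

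Also $\int_0^{1/2}V_1(x)x^{-2}dx=2\log2$. Since $V$ is increasing,

$$\sum_{n>k}V(k/n)\le k\int_0^1\frac{V(x)}{x^2}\,dx\le\Big(4\log2+\frac{\pi^2}{12}\Big)k<3.6k. \tag{5}$$

Next we define a *pruned chain*. Let $g_S$ be $g$ with the variables outside $S$ set to zero. Start with $S=\{1,\dots,N\}$, and run (1) until the gap is at most $k/10$. From then on, draw batches using $g_S$. Whenever $|S|>k$ and some $j\in S$ has weight below $\zeta$, remove $j$ from $S$. Removals are made one at a time, and removed weights keep decaying according to (1).

We claim that, except with probability $(N-k+1)\eta$, the pruned chain finishes its initial phase by time $\lceil20\eta^{-1}\log N\rceil$ and afterwards always satisfies

$$g_S(v^t)\ge e^{-4k}g^*. \tag{6}$$

Apply Lemma 1 with $\gamma=1/10$, and then Lemma 2 for $n=N,\dots,k+1$ in turn. If (6) holds just before $j$ is removed, then (4), applied to $g_S$, gives $p_j\le\zeta e^{4k+1}\le\eta^3$. The removal multiplies $g_S(v^t)$ by $1-p_j\ge e^{-\kappa}$, so the new polynomial is still admissible. By (5), the total loss in $\log g_S$ relative to $\log g^*$ never exceeds

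$$0.1k+3.6k/\beta+4N\kappa<4k .$$

This proves (6) by induction until $|S|=k$. After that, $S$ is drawn forever and $g_S(v^t)$ cannot decrease.

Finally, a batch drawn using $g$ and conditioned to lie in $S$ has the law given by $g_S$. We can therefore couple the original and pruned chains until the original one draws a removed query. While they agree and (6) holds, we have $g(v^t)\ge e^{-4k}g^*$. By (4), a query removed $r$ steps ago is then drawn with probability at most

$$\zeta(1+\eta)^{-r}e^{4k+1}\le\eta^3(1+\eta)^{-r}. \tag{7}$$

The sum over all queries and all $r\ge0$ is at most $2N\eta^2\le\eta$. The total failure probability is thus at most $(N+1)\eta\le 2N\eta$. The statement about $A^\infty$ follows from Theorem 1 by letting $t\to\infty$. ∎

## 5 Hard Instances and Other Step Sizes

### 5.1 An Exponential Loss Is Necessary

Relative to $g^*$, the constant $4$ cannot be replaced by any constant below $1$. Indeed, for $L=I$ every batch has determinant $1$, while $g^*\to k^k/k!$ as $N\to\infty$. The loss can be exponential relative to the mode as well.

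**Proposition 1.** *For every $k\ge2$ there is a kernel for which $\det L_{A^\infty}\le(4k+4)2^{-k}\,\mathrm{OPT}$ with probability tending to one as $\eta\to0$.*

*Proof.* Work in the hyperplane $\mathbf 1^\perp\subset\mathbb R^{k+1}$. Take the *root vectors* $(e_a-e_b)/\sqrt2$ for $a<b$, together with $k$ mutually orthogonal *short vectors* of squared length $1-1/k$. Let $L$ be the Gram matrix of all these vectors $x_i$. The short vectors show that $\mathrm{OPT}\ge(1-1/k)^k\ge1/4$. Any $k$ independent root vectors form a spanning tree and have Gram determinant $(k+1)2^{-k}$. It suffices to show that the short vectors die out.

Here $g(v)=\det\Theta$, where $\Theta=\sum_iv_ix_ix_i^\top$ has trace at most $k$. Thus $g\le1$, with equality exactly when $\Theta=I$, which uniform weights on the roots achieve. At such a point, each short vector has $d_j=x_j^\top\Theta^{-1}x_j=1-1/k$. By compactness, there is $\gamma>0$ such that $d_j\le1-1/(2k)$ for all short vectors whenever the gap is at most $2\gamma k$.

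By Lemma 1 and inequality (8) of Appendix A, with probability tending to one the gap reaches $\gamma k$ and then stays below $2\gamma k$ for $\lceil\eta^{-3/2}\rceil$ steps. Each such step multiplies the expected weight of a short vector by at most $1-\eta/(4k)$. By Markov's inequality, these weights all end below $\zeta$ with probability tending to one. Theorem 2 and (7) then show that, with probability tending to one, no short vector is drawn again. ∎

### 5.2 A Small Step Size Is Necessary

**Proposition 2.** *Suppose that $k$ divides $N$ and that $R=\eta N/(2k(1+\eta))\ge1$. There is a kernel for which*

$$\mathbb E\log\frac{\mathrm{OPT}}{\det L_{A^\infty}}\ge\frac k2\log R .$$

*Proof.* Take $k$ mutually orthogonal groups of $N/k$ parallel vectors. In each group, one vector has squared length $R$ and the others have squared length $1$. Every drawn batch has one vector from each group, so each group always has total weight $1$.

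Until a long vector is first drawn, its chance of being drawn at time $t$ is at most $R(k/N)(1+\eta)^{-t}$. These bounds sum to $1/2$. Each group therefore loses a factor $R$ with probability at least $1/2$. ∎

### 5.3 Decreasing Step Sizes

**Theorem 3.** *Run (1) with step sizes $\eta_t=c(t+1)^{-a}$, where $c>0$ and $a\ge0$. Then $g(v^t)\to g^*$ almost surely for every instance if and only if $a=1$ and $c\le1$.*

*Proof.* Let $\Pi_t=\prod_{s<t}(1+\eta_s)$ and $w^t=\Pi_tv^t$. Then $w^{t+1}=w^t+\eta_t\Pi_t\mathbf 1_{A^t}$.

Suppose $a=1$ and $c\le1$. Then $\Pi_t\le t+1$, so $\eta_t\Pi_t\le1$. The digamma function $\Psi$ is concave, is at most $\log$, and satisfies $\Psi(x+1)=\Psi(x)+1/x$. Hence $\Psi(x+s)\ge\Psi(x)+s/x$ for $0\le s\le1$. For $Y_t=\sum_iv_i^*\Psi(w_i^t)$, inequality (2) gives

$$\mathbb E[Y_{t+1}-Y_t\mid v^t]\ge\eta_t\langle v^*,d(v^t)\rangle\ge\eta_t\big(k+\operatorname{gap}(v^t)\big).$$

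On the other hand, $Y_t\le k\log\Pi_t\le k\sum_{s<t}\eta_s$. It follows that $\sum_t\eta_t\,\mathbb E\operatorname{gap}(v^t)\le-Y_0<\infty$.

By Lemma 3(a) in Appendix A, $\operatorname{gap}(v^t)+13k^2\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. So the gap converges almost surely. Its limit is zero because $\sum_t\eta_t=\infty$.

If $a<1$, or if $a=1$ and $c>1$, then $\sum_t1/\Pi_t<\infty$. The calculation in Theorem 1, with $\Pi_t$ in place of $(1+\eta)^t$, shows that one batch is drawn forever with positive probability. For $L=I$, $N=3$ and $k=2$, this gives $g(v^t)\to1<4/3=g^*$.

If $a>1$, then $\Pi_t$ is bounded, so all weights stay bounded away from zero. For $k=1$ and $L=\operatorname{diag}(2,1)$, the optimum is then never approached. ∎

## 6 Discussion

**Summary.** With a small constant step size, the sampling loop of [3] performs both phases of a relax-and-round algorithm. It first approaches the fractional optimum, and its own noise then rounds that point at a cost of $e^{O(k)}$. It uses only samples from the weighted DPP.

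**Limitations.** Theorem 2 does not improve the $e^k$ ratio of deliberate rounding. The fractional guarantee starts after $O(\eta^{-1}\log N)$ steps, but we make no claim that freezing is fast. The exponent $C$ in our proof is large. We assume exact sampling and the indicator update in (1), so the variance-reduced update of [3, Appendix C] is not covered.

**Future directions.** As $\eta\to0$, the base of the worst-case approximation ratio lies between $2$ and $e^4$, and its value remains open. It would also be interesting to know whether an $e^{O(k)}$ guarantee holds up to $\eta=\Theta(k/N)$, the limit set by Proposition 2.

## A One Step of the Iteration

Define

$$f_j(v)=f(v+e_j)=f(v)+\log(1+d_j(v)),$$

$$a(v)=\sum_iv_i(1-d_i)_+,\qquad\chi(v)=\sum_iv_i(1-d_i)_+^2 .$$

By Cauchy–Schwarz, $\chi\ge a^2/k$.

**Lemma 3.** *Let $g$ be admissible, let $\eta>0$ be arbitrary, and let $v'$ be the iterate after $v\in\mathcal P$. There are functions $X,X_1,\dots,X_N$ of the drawn batch, bounded in absolute value by $4k$, and an absolute constant $c_0>0$, such that:*

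*(a) $f(v')-f(v)\ge\eta X-13k^2\eta^2$ and $\mathbb EX\ge\chi(v)$.*

*(b) $f_j(v')-f_j(v)\ge\eta X_j-13k^2\eta^2$ and $\mathbb EX_j\ge-a(v)$.*

*(c) $\mathbb E\,e^{-\beta(f(v')-f(v))/\eta}\le\exp\big(13k^2\eta-c_0\sum_ip_i\min\{1,(d_i-1)^2\}\big)$.*

*Proof.* Since the coefficients are nonnegative, $g(z+y)\ge g(z)(1+\langle d(z),y\rangle)$ for $y\ge0$.

(a) Let $\bar d_i=\min\{d_i,5\}$ and $X=\sum_{i\in A}(\bar d_i-1)$. Then

$$g(v')\ge(1+\eta)^{-k}g(v)\big(1+\eta(X+k)\big).$$

The first claim follows from $s-s^2/2\le\log(1+s)\le s$ for $s\ge0$. Since $\sum_iv_i(d_i-1)=0$,

$$\mathbb EX=\sum_iv_i\big[d_i(\bar d_i-1)-(d_i-1)\big].$$

The bracket equals $(d_i-1)^2$ if $d_i\le5$ and is positive otherwise.

(b) Let $z=v+e_j$ and $\tilde d=d(z)$. The Rayleigh property gives $\tilde d\le d$. Also $\tilde d_j\le1/z_j\le1$. We have $(1+\eta)(v'+e_j)=z+\eta(\mathbf 1_A+e_j)$, so the first claim follows as in (a), with

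$$X_j=\sum_{i\in A}\min\{\tilde d_i,1\}+\tilde d_j-k .$$

Euler's identity says $k=\langle v,\tilde d\rangle+\tilde d_j$. Therefore

$$\mathbb EX_j=\sum_iv_i\big[d_i\min\{\tilde d_i,1\}-\tilde d_i\big].$$

If $\tilde d_i>1$, the bracket is $d_i-\tilde d_i\ge0$. Otherwise it is $\tilde d_i(d_i-1)\ge-(1-d_i)_+$.

(c) By (3) and $\sum_ip_i=\sum_iv_i$, we have $\log\mathbb Ee^{-\beta X}\le\sum_iv_i\varphi(d_i)$, where

$$\varphi(d)=d\,e^{-\beta(\min\{d,5\}-1)}-(1-\beta)d-\beta .$$

For $d\le5$, the inequality $d-1\ge\log d$ gives $\varphi(d)\le d^{1-\beta}-(1-\beta)d-\beta$. This upper bound is strongly concave on $[0,5]$ and has maximum $0$ at $d=1$. For $d>5$, we have $\varphi(d)\le d(e^{-3.8}-0.05)\le-d/40$. In both cases $\varphi(d)\le-c_0d\min\{1,(d-1)^2\}$. Combining this with (a) proves the claim. ∎

**Conventions.** From now on $\eta\le N^{-C}$, and $\tilde O(\cdot)$ hides a fixed power of $N\log(1/\eta)$. By taking $C$ large, we can make each of the finitely many $\tilde O(1)$ factors below smaller than any prescribed positive power of $1/\eta$.

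Let $T=\lceil\eta^{-3/2}\rceil$. By the maximal form of Azuma's inequality, a martingale with increments $\tilde O(\eta)$ moves by less than $\eta^{1/5}/2$ between any two times in $[0,T]$, except with probability $\eta^2$. Also $13k^2\eta^2T=\tilde O(\eta^{1/2})$. Thus, from any starting state, with probability at least $1-\eta$ the following hold for all $j$ and all $0\le s\le t\le T$:

$$f(v^t)-f(v^s)\ge\eta\sum_{r=s}^{t-1}\chi(v^r)-\eta^{1/5}, \tag{8}$$

$$f_j(v^t)-f_j(v^s)\ge-\eta\sum_{r=s}^{t-1}a(v^r)-\eta^{1/5}. \tag{9}$$

*Proof of Lemma 1.* In this proof, hidden constants may depend on $\gamma$. Let $t_0=\lceil2\log N/(\gamma\eta)\rceil\le T$. Up to time $t_0$, every weight is at least $\theta=N^{-1-2/\gamma}/2$.

The potential $Y_t=\sum_iv_i^*\log v_i^t$ is nonpositive, and $Y_0\ge-k\log N$. Its increment is

$$\sum_{i\in A^t}v_i^*\log(1+\eta/v_i^t)-k\log(1+\eta),$$

which has size $\tilde O(\eta)$. While the gap exceeds $\gamma k$, inequality (2) shows that the conditional mean of the increment is at least

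$$\eta(1-\eta/\theta)\langle v^*,d(v^t)\rangle-k\eta\ge\tfrac34\gamma k\eta .$$

Suppose the gap exceeds $\gamma k$ through time $t_0$. Outside the exceptional event in Azuma's inequality, we get $Y_{t_0}\ge\frac12k\log N-\eta^{1/5}>0$, a contradiction. ∎

## B Recovering from a Loss

In Appendices B to D, we fix $g$, $S$, $n$ and $\tau$ as in Lemma 2. The quantities $g^*$, $v^*$ and $\operatorname{gap}$ refer to this polynomial. Set

$$\delta=\eta^{1/200},\qquad\alpha=\delta/k,\qquad T_0=\Big\lceil\frac{\log(2/\zeta)}{\log(1+\eta)}\Big\rceil=\tilde O(1/\eta),\qquad T_1=\lceil\eta^{-1.1}\rceil .$$

A query that is not drawn for $T_0$ steps has weight below $\zeta$. Call a state *near-optimal* if its gap is at most $\delta$. By (2), every other state has some $j\in S$ with $d_j\ge1+\alpha$.

**Lemma 4.** *From any state, with probability at least $1/2$, the chain reaches a near-optimal state or the time $\tau$ within $T_1$ steps.*

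*Proof.* Say that $j$ is *favored* at time $t$ if $d_j(v^t)\ge1+\alpha/2$ and $v_j^t\ge\zeta$. Let $W=\lceil\eta^{-1.02}\rceil$. We first show that a given $j$ is favored throughout a given interval $[s,s+W]$ with probability at most $\eta^3$.

If $j$ stays favored, it is drawn within $T_0$ steps, and its weight is then at least $\eta/2$. Let $r$ count the steps after that draw, and define

$$\lambda_r=\frac\alpha4\Big(\frac{1+\eta}{1+\eta+\alpha\eta/4}\Big)^r .$$

While $j$ is favored, $\exp(-\lambda_rv_j/\eta)$ is a supermartingale. To see this, put $\mu=\lambda_{r+1}/(1+\eta)\le\alpha/4$. Then

$$p_j(1-e^{-\mu})\ge(1+\alpha/2)(1-\alpha/8)\mu v_j\ge(1+\alpha/4)\mu v_j ,$$

and therefore

$$\mathbb Ee^{-\lambda_{r+1}v_j'/\eta}\le\exp\big(-\mu v_j/\eta-(1+\alpha/4)\mu v_j\big)=e^{-\lambda_rv_j/\eta}.$$

The supermartingale starts at a value of at most $e^{-\alpha/8}$. After $R=\tilde O(1/(\alpha\eta))$ steps we have $\lambda_R\le\eta^2$, so its value is at least $e^{-\eta}$. Hence, from any state, $j$ stays favored for $T_0+R$ steps with probability at most $e^{\eta-\alpha/8}\le e^{-\alpha/9}$. Repeating this $\lfloor W/(T_0+R)\rfloor$ times gives the bound $\exp(-\eta^{-0.01}/\tilde O(1))\le\eta^3$.

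By a union bound, with probability at least $1/2$, inequalities (8) and (9) hold and no query is favored throughout any interval $[s,s+W]\subseteq[0,T_1]$. Suppose that, on this event, the conclusion of the lemma fails.

For any $s\le T_1-W$, choose $j\in S$ with $d_j(v^s)\ge1+\alpha$. Some $t\in(s,s+W]$ has $d_j(v^t)<1+\alpha/2$. Between these times, $f_j-f=\log(1+d_j)$ drops by at least $\alpha/5$. Put $\Sigma=\eta\sum_{r=s}^{t-1}a(v^r)$. Inequality (9), and inequality (8) with Cauchy–Schwarz, give

$$f(v^t)-f(v^s)\ge\max\Big\{\frac\alpha5-\Sigma,\ \frac{\Sigma^2}{k\eta W}\Big\}-\eta^{1/5}\ge\eta^{0.04}.$$

For the last step, use the first term if $\Sigma\le\alpha/10$ and the second otherwise.

Starting at $s=0$ and repeating this $\lfloor T_1/W\rfloor$ times raises $f$ by at least $\eta^{-0.04}/2$. But $\tau>0$ implies $v^0\ge(\zeta/k)v^*$ on $S$. The initial gap is therefore at most $k\log(k/\zeta)=\tilde O(1)$, a contradiction. ∎

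## C Eliminating a Light Query

**Lemma 5.** *From any near-optimal state, $P(\tau\le T)\ge\exp\big(-(V(k/n)+\kappa)/\eta\big)$.*

*Proof.* Choose $i\in S$ with $v_i^0\le k/n$. Set $\xi=\eta^{1/1000}$, $x=k/n+\xi$ and $b=1-x\ge1/(2N)$. Let $\rho$ be either $b^2$ or $0$.

Let $z(v)$ be $v$ with its $i$th coordinate multiplied by $\rho$, and put $g_\rho(v)=g(z(v))$. Since $h(y)\ge y^2/2$ on $[0,1)$, inequality (4) gives $p_i(v^0)\le v_i^0+2\sqrt\delta\le x$. Thus

$$g_\rho(v^0)=g(v^0)\big(1-(1-\rho)p_i(v^0)\big)>0 ,$$

and $g_\rho$ is admissible. Let $Q$ be the law of its chain started at $v^0$. We show that query $i$ dies under $Q$, and then compare $Q$ with the original law $P$.

**Query $i$ dies under $Q$.** Write

$$w_t=v_i^t,\qquad D_t=d_i(z(v^t)),\qquad y_t=x-\rho w_t,\qquad Z_t=h(y_t)-\operatorname{gap}(z(v^t)).$$

Under $Q$, query $i$ is drawn with probability $\rho D_tw_t$. Let $\sigma$ be the first time that $w_t>x$ or $Z_t<0$. For $t<\sigma$ we have $0<y_t\le x$, so (4) gives

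$$D_t\le\frac1{1-y_t}\le\frac1b,\qquad 1-\rho D_t\ge x. \tag{10}$$

With $\epsilon=\eta/(1+\eta)$, it follows that for $t<\sigma$,

$$\mathbb E_Q[w_{t+1}-w_t\mid v^t]=-\epsilon w_t(1-\rho D_t)\le-\epsilon xw_t. \tag{11}$$

Initially,

$$\operatorname{gap}(z(v^0))\le\delta-\log\big(1-(1-\rho)p_i(v^0)\big)-(1-\rho)w_0\le h\big((1-\rho)w_0\big)+\tilde O(\sqrt\delta).$$

Also $y_0\ge(1-\rho)w_0+\xi$. On $[0,1)$ the function $h$ is increasing and convex, with $h(0)=0$, so it is superadditive. Hence $Z_0\ge h(\xi)-\tilde O(\sqrt\delta)\ge\xi^2/3$.

Now write

$$Z_t=\log g_\rho(v^t)+\phi(w_t)-\log g^*,\qquad\phi(w)=(1-\rho)w+h(x-\rho w).$$

The function $\phi$ is convex and $\tilde O(1)$-Lipschitz on $[0,1]$. For $t<\sigma$, inequality (10) gives $\phi'(w_t)=1-\rho/(1-y_t)\le1-\rho D_t$. By convexity and (11), the conditional mean increment of $\phi(w_t)$ is at least $-\eta w_t(1-\rho D_t)^2$.

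Apply (8) to $g_\rho$, keeping only the $i$th term of $\chi$. Apply Azuma's inequality to $\phi(w_t)$ and to $w_t$. With $Q$-probability at least $1-2\eta$, all $t\le\min\{\sigma,T\}$ satisfy

$$\begin{aligned}
\log g_\rho(v^t)-\log g_\rho(v^0)&\ge\eta\sum_{r<t}w_r(1-\rho D_r)^2-\eta^{1/5},\\
\phi(w_t)-\phi(w_0)&\ge-\eta\sum_{r<t}w_r(1-\rho D_r)^2-\eta^{1/5},\\
w_t&\le w_0+\eta^{1/5}<x .
\end{aligned}$$

Adding the first two lines gives $Z_t\ge\xi^2/3-2\eta^{1/5}>0$. So $\sigma>T$ on this event.

By (11), $\mathbb E_Q[w_t\mathbf 1_{t<\sigma}]\le x(1-\epsilon x)^t$, which is at most $\eta\zeta$ at $t=T$. Therefore the event $\mathcal E=\{\sigma>T,\ w_T<\zeta\}$ has $Q(\mathcal E)\ge1-3\eta$.

**Comparing $Q$ with $P$.** Let $H$ be the relative entropy of $Q$ with respect to $P$ on paths stopped at $\min\{\sigma,T\}$. Step $t$ contributes

$$\log\frac{g(v^t)}{g_\rho(v^t)}+\rho D_tw_t\log\rho=\log\big(1+(1-\rho)D_tw_t\big)+\rho D_tw_t\log\rho ,$$

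where $0\log0=0$.

If $\rho=b^2$, then $\log b\le-x-x^2/2$ gives $0\le1-\rho+\rho\log\rho\le2x^2$. By (10), the contribution is at most $2x^2w_t/b$. Since $\sum_t\mathbb E_Q[w_t\mathbf 1_{t<\sigma}]\le1/\epsilon$, we obtain $H\le V_1(x)/\epsilon$.

If $\rho=0$, then $w_t\le x(1+\eta)^{-t}$. Comparing the sum with an integral gives

$$H\le\sum_{t\ge0}\log\Big(1+\frac xb(1+\eta)^{-t}\Big)\le\log\frac1b+\frac{V_2(x)}{\log(1+\eta)} .$$

The better choice of $\rho$ thus has $H\le V(x)/\eta+\tilde O(1)$. By data processing, $H\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. Hence

$$\log\frac1{P(\mathcal E)}\le\frac{V(x)}\eta+\tilde O(1)\le\frac{V(k/n)+\kappa}\eta ,$$

where the last step uses that $V$ is $\tilde O(1)$-Lipschitz on $[0,1-1/(2N)]$. Since $\mathcal E$ implies $\tau\le T$, the lemma follows. ∎

## D The Loss Before the Next Extinction

*Proof of Lemma 2.* Write $V=V(k/n)$. We begin with a counting observation. Suppose that from every state in a set $\mathcal Z$, the time $\tau$ comes within $R$ steps with probability at least $q$. Then the expected number of visits to $\mathcal Z$ before $\tau$ is at most $R/q$, because

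$$q\sum_tP(t<\tau,\ v^t\in\mathcal Z)\le\sum_tP(t<\tau\le t+R)\le R .$$

By Lemma 5, the expected number of near-optimal times before $\tau$ is at most $Te^{(V+\kappa)/\eta}$. In particular, there are almost surely finitely many of them. Lemma 4 then shows that $\tau<\infty$ almost surely.

**Fragile states.** Call a state *fragile* if $p_j\le\eta^{3/4}$ for some $j\in S$. When $j$ is not drawn, $p_j$ cannot increase. Indeed, homogeneity and the Rayleigh property give

$$p_j(v')=v_jd_j(v+\eta\mathbf 1_A)\le p_j(v).$$

From a fragile state, $\tau$ therefore comes within $T_0$ steps with probability at least $(1-\eta^{3/4})^{T_0}$. So the expected number of fragile times before $\tau$ is at most $\exp(\tilde O(\eta^{-1/4}))$.

By Lemma 4, the probability of going $T$ steps without a near-optimal state or $\tau$ is at most $2^{-\lfloor T/T_1\rfloor}$. Here $T/T_1$ is of order $\eta^{-0.4}$. A union bound over fragile times shows that the following holds except with probability $\eta/2$:

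> (i) Every fragile time before $\tau$ is followed within $T$ steps by a near-optimal time or by $\tau$.

**Large drops.** Let $M_{s,t}$ count the times in $[s,t)$ that are near-optimal or fragile. At any other time, some $j\in S$ has both $d_j\ge1+\alpha$ and $p_j>\eta^{3/4}$. The exponent in Lemma 3(c) is then at most $13k^2\eta-c_0\alpha^2\eta^{3/4}<0$. Consequently, for each $s$,

$$\exp\Big(\frac\beta\eta\big(f(v^s)-f(v^t)\big)-13k^2\eta M_{s,t}\Big),\qquad t\ge s,$$

is a supermartingale that starts at $1$. Conditionally on the past at time $s$, it ever exceeds $e^{(V+2\kappa)/\eta}$ with probability at most $e^{-(V+2\kappa)/\eta}$.

Take a union bound over $s=0$ and all near-optimal times $s<\tau$. The total probability is at most

$$\big(1+Te^{(V+\kappa)/\eta}\big)e^{-(V+2\kappa)/\eta}\le\eta/2 .$$

Outside this event, we have:

> (ii) For every such $s$ and every $t\ge s$, $\ \beta\big(f(v^s)-f(v^t)\big)\le V+2\kappa+13k^2\eta^2M_{s,t}$.

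**Conclusion.** Assume (i) and (ii), and fix $t\le\tau$. Let $s$ be the last near-optimal time strictly before $t$, or $0$ if there is none. In either case $f(v^s)\ge f(v^0)-\delta$.

The interval $(s,t)$ contains neither a near-optimal time nor $\tau$. By (i), its first fragile time, if there is one, is at least $t-T$. Hence $M_{s,t}\le T+1$. By (ii),

$$f(v^t)\ge f(v^0)-\delta-\frac{V+2\kappa+13k^2\eta^2(T+1)}\beta\ge f(v^0)-\frac V\beta-3\kappa .$$

This proves Lemma 2. ∎
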